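\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\mcU}{\mathcal U}
\newcommand{\scS}{\mathscr S}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
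\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Zero-sum Stochastic Differential Games of Impulse Versus Continuous Control under One-sided Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite horizon zero-sum game in which the maximizer uses impulses, the minimizer controls the drift and the possibly degenerate volatility of a Lipschitz diffusion, and the payoff comes from a backward SDE. Perninge proved that this game has a value when the data are locally Lipschitz and impulses cannot increase the norm of the state beyond a fixed level. We prove that it has a value when the rewards are upper semicontinuous and of polynomial growth, the intervention cost is lower semicontinuous, coercive and bounded away from zero, and the positive part of the rewards is dominated by a power $\gamma<1$ of a Lyapunov function. If the rewards are bounded above, every continuous impulse map is allowed. The value is the largest viscosity subsolution of the associated quasi-variational inequality in the corresponding growth class, and the maximizer has an optimal Markov feedback strategy.

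Under these assumptions the comparison principle may fail, and the values with at most $k$ impulses need not converge to the value. Both properties hold under a continuity assumption and a two-sided Lyapunov bound, which recovers the earlier theorem. Examples show that the value may fail to exist for a lower semicontinuous reward, and for $\gamma=1$.
\end{abstract}

\section{Introduction}

The theory of differential games begins with Isaacs \cite{Isaacs}. Elliott and Kalton \cite{EK} gave it the formulation in which one player answers the opponent's control through a non-anticipative strategy. Evans and Souganidis \cite{ES} identified the resulting value functions as viscosity solutions, Fleming and Souganidis \cite{FS} did the same for stochastic games, and Buckdahn and Li \cite{BL} admitted payoffs defined by backward stochastic differential equations (BSDEs). In this line of work a comparison principle produces the value: the two value functions solve one equation and must therefore agree. Games of switching and of impulse controls were treated in this way by Tang and Hou \cite{TH} and by Cosso \cite{Cosso}.

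This paper concerns games of impulse versus continuous control. They were studied by Bayraktar, Cosso and Pham \cite{BCP} for switching controls, by Azimzadeh \cite{Azim} for state-independent costs, and by Perninge \cite{P21} in the following form. The state starts from $x$ at time $t$ and satisfies
\begin{equation}\label{eq:sde}
dX_s=a(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s
\end{equation}
between impulses, where $\alpha$ is the minimizer's control. The maximizer chooses $u=(\tau_j,\beta_j)_{1\le j\le N}$. If the $j$th impulse finds the state at $x'$, it moves it to $\Gamma(\tau_j,x',\beta_j)$ at the cost $\ell(\tau_j,x',\beta_j)$. With $\Xi_s$ the cost incurred during $[t,s]$, the payoff is $J(t,x;u,\alpha)=Y_{t-}:=Y_t-\Xi_t$, where
\begin{equation}\label{eq:bsde}
Y_s=\psi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\alpha_r)\,dr-\int_s^TZ_r\,dW_r-(\Xi_T-\Xi_s).
\end{equation}
The two value functions are
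\[
V_-(t,x):=\essinf_{\alpha^S\in\mcA^S_t}\esssup_{u\in\mcU_t}J(t,x;u,\alpha^S(u)),\qquad
V_+(t,x):=\esssup_{u^S\in\mcU^S_t}\essinf_{\alpha\in\mcA_t}J(t,x;u^S(\alpha),\alpha).
\]
The associated Hamilton--Jacobi--Bellman--Isaacs quasi-variational inequality (HJBI-QVI) is
\begin{equation}\label{eq:qvi}
\begin{cases}
\min\{v-\mcM v,\,-v_t-H(t,x,v,Dv,D^2v)\}=0,&t<T,\\
\min\{v-\mcM v,\,v-\psi\}=0,&t=T,
\end{cases}
\end{equation}
where $\mcM v(t,x):=\sup_{b\in U}\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$ and
\[
H(t,x,y,p,P):=\inf_{\alpha\in A}\Big\{p\cdot a(t,x,\alpha)+\tfrac12{\rm Tr}[\sigma\sigma^\top(t,x,\alpha)P]+f(t,x,y,\sigma^\top(t,x,\alpha)p,\alpha)\Big\}.
\]

The main theorem of \cite{P21} says that $V_-=V_+$ and that this function is the only viscosity solution of \eqref{eq:qvi} with polynomial growth. It assumes that $f,\psi,\ell,\Gamma$ are locally Lipschitz in $x$, that $\ell\geq\delta>0$ and $\Gamma$ are H\"older in time, that $U$ is compact, that an impulse at time $T$ never pays, and that
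\begin{equation}\label{eq:confine}
|\Gamma(t,x,b)|\le K_\Gamma\vee|x|.
\end{equation}
Condition \eqref{eq:confine} excludes the translations $\Gamma=x+b$. The regularity assumptions exclude rewards for reaching a closed target, and impulses that are available only at certain times or places.

We keep the fixed cost $\delta$, the Lipschitz dynamics, the Lipschitz dependence of $f$ on $(y,z)$ and the polynomial growth of the rewards. Beyond this, Assumption~\ref{ass:main} asks that $f$ and $\psi$ be upper semicontinuous (u.s.c.), that $\ell$ be lower semicontinuous (l.s.c.) and coercive in $b$, possibly with the value $+\infty$, and that $\Gamma$ be continuous. In place of \eqref{eq:confine} it asks for a Lyapunov function $\Phi$ of \eqref{eq:sde} and an exponent $\gamma<1$ with
\[
\Phi(\Gamma)\le\Phi+C\ell,\qquad \psi\vee f(\cdot,\cdot,0,0,\cdot)\le C\Phi^\gamma .
\]
For rewards bounded above one can take $\Phi\equiv1$, whatever $\Gamma$ is. The state may then have no moments, so we extend $J$ to non-integrable data by monotone limits. Strategies are non-anticipative at stopping times, as in \cite{BL}. We prove the following.
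\begin{itemize}
\item \emph{The game has a value} (Theorem~\ref{thm:value}). It is the largest subsolution of \eqref{eq:qvi} among those that have polynomial growth and lie below $C\Phi^p$ for some $C$ and some $p<1$. It is optimal to intervene, with a maximizing impulse, as soon as $V=\mcM V$. The minimizer has $\eps$-optimal strategies that consult the state at finitely many deterministic times.
\item If the data are continuous, $f$ satisfies the usual structure condition, and the bound by $C\Phi^\gamma$ is two-sided, then the value is continuous and is the unique solution in this class (Theorem~\ref{thm:unique}). This contains the theorem of \cite{P21}; see Remark~\ref{rem:recover}.
\item In the first result, upper semicontinuity cannot be replaced by lower semicontinuity, and $\gamma<1$ cannot be replaced by $\gamma=1$. In both cases there is a game with $V_+=0$ and $V_-=1$ at the origin (Example~\ref{ex:novalue}).
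\end{itemize}

The proof in \cite{P21} rests on two facts: the values with at most $k$ impulses converge to the value, and \eqref{eq:qvi} obeys a comparison principle. Example~\ref{ex:doubling} satisfies our assumptions and violates both, so a different argument is needed. We approximate the value from above by continuous supersolutions and show that their infimum is a subsolution. The main step is that every u.s.c.\ subsolution in our class yields a strategy for the maximizer. Its intervention region need not be closed, but the first entrance time is nevertheless attained under every control (Lemma~\ref{lem:key}).

Perninge has also treated non-Markovian versions of the game, with control of the drift only \cite{P21b} or with bounded, uniformly continuous payoffs \cite{P22}. His games with impulses on both sides \cite{P25} retain continuity and \eqref{eq:confine}. For games of control versus a single stopping decision we refer to \cite{BH,NZ,BY,P26a,P26b}, and for deterministic games with semicontinuous terminal cost to \cite{PQ}. For one player, Christensen \cite{Chr} and Belak, Christensen and Seifried \cite{BCS} obtain optimal impulse controls from a minimal superharmonic function; the latter assume a comparison principle. Several of our tools are borrowed. We use Perron's method \cite{Ishii} with the Dini argument of Bayraktar and S\^{\i}rbu \cite{BS}. Deriving optimality inequalities from viscosity inequalities goes back to Lions \cite{Lions} and \'Swi\k{e}ch \cite{Sw}, and strategies built on a time grid appear in \cite{FS}.

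Section~\ref{sec:prel} fixes the setting and collects tools, and Section~\ref{sec:fbsde} contains a priori estimates. Section~\ref{sec:dpp} turns sub- and supersolutions into strategies. The value is constructed in Section~\ref{sec:value}, uniqueness is proved in Section~\ref{sec:unique}, and the examples are in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:prel}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mcF,\Prob)$ and let $(\mcF_s)_{s\le T}$ be its augmented filtration. The set $A$ is a compact metric space and $U$ is a Polish space. We use the following notation.
\begin{itemize}
\item $\D:=[0,T]\times\R^n$. Neighbourhoods, boundaries and local extrema are relative to $\D$. The class $\Pi_{pg}$ consists of the functions on $\D$ that grow at most polynomially in $x$, uniformly in $t$.
\item $\mcA_t$ is the set of progressively measurable $A$-valued processes on $[t,T]$.
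\item $\mcU_t$ is the set of sequences $u=(\tau_j,\beta_j)_{j\ge1}$ in which $\tau_1\le\tau_2\le\cdots$ are stopping times with values in $[t,T]\cup\{\infty\}$, $\beta_j$ is $\mcF_{\tau_j}$-measurable and $U$-valued, and $N:=\#\{j:\tau_j\le T\}$ is a.s.\ finite. Simultaneous impulses are executed in order. The subset $\mcU^k_t$ is defined by $N\le k$, and $[u]_j$ consists of the first $j$ impulses of $u$.
\item $X$ and $\Xi$ are right-continuous, with $X_{t-}=x$ and $\Xi_{t-}=0$. A \emph{free trajectory} is a solution of \eqref{eq:sde}, without impulses, started at a stopping time $\eta$ from an $\mcF_\eta$-measurable point.
\item $f_0(t,x,\alpha):=f(t,x,0,0,\alpha)$ and $\mcL^\alpha\varphi:=a\cdot D\varphi+\frac12{\rm Tr}[\sigma\sigma^\top D^2\varphi]$.
\end{itemize}
Relations between random variables hold almost surely.

\begin{defn}\label{def:strat}
A map $u^S:\mcA_t\to\mcU_t$ belongs to $\mcU^S_t$ if, for every stopping time $\eta\in[t,T]$, controls that agree a.e.\ on $[t,\eta]$ are sent to impulse controls with the same impulses in $[t,\eta]$. A map $\alpha^S:\mcU_t\to\mcA_t$ belongs to $\mcA^S_t$ if, for every such $\eta$, impulse controls with the same impulses in $[t,\eta)$ are sent to controls that agree a.e.\ on $[t,\eta]$.
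\end{defn}

The following assumption is in force in Sections~\ref{sec:prel}--\ref{sec:unique}.

\begin{ass}\label{ass:main}
There are constants $\delta,K,C_0>0$ and $\gamma\in(0,1)$ for which the following hold.
\begin{enumerate}[i)]
\item $a$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(t,\alpha)$.
\item $\Gamma:\D\times U\to\R^n$ is continuous, $\ell$ takes values in $[\delta,\infty]$, and $\{(t,x,b):|x|\le R,\ \ell(t,x,b)\le B\}$ is compact for all finite $R,B$.
\item $\psi$ and $f$ are real-valued and u.s.c. The functions $\psi$ and $f_0$ have polynomial growth in $x$, uniformly in $(t,\alpha)$, and
\[
|f(t,x,y,z,\alpha)-f(t,x,y',z',\alpha)|\le K(|y-y'|+|z-z'|).
\]
\item There is a $\Phi\in C^2(\R^n)$ of polynomial growth, with $\Phi\ge1$, such that for all $(t,x,\alpha,b)$,
\[
\mcL^\alpha\Phi+K|\sigma^\top D\Phi|\le C_0\Phi,\qquad
\Phi(\Gamma(t,x,b))\le\Phi(x)+C_0\ell(t,x,b),\qquad
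\psi\vee f_0\le C_0\Phi^\gamma .
\]
\end{enumerate}
\end{ass}

We write $\Pi_\Phi$ for the set of $v\in\Pi_{pg}$ such that $v\le C\Phi^p$ for some $C>0$ and $p\in(0,1)$.

\begin{rem}\label{rem:cases}
For compact $U$, the compactness in ii) just says that $\ell$ is l.s.c. Condition iv) holds in each of the following cases.
\begin{enumerate}[a)]
\item $\psi$ and $f_0$ are bounded above. Take $\Phi\equiv1$.
\item $|\Gamma|^r\le|x|^r+C\ell$ and $\psi\vee f_0\le C(1+|x|^{r'})$ for some $0<r'<r$. Take $\Phi$ equal to $1+|x|^r$ outside the unit ball.
\end{enumerate}
Since $\ell\ge\delta$, condition \eqref{eq:confine} gives the first inequality in b) for every $r$. Translations by $b\in\R^n$ with $\ell=\delta+c|b|$, $c>0$, satisfy it with $r=1$.
\end{rem}

By a \emph{driver} we mean a function of $(t,x,y,z,\alpha)$ with the Lipschitz property in iii). It is \emph{regular} if it is also continuous, uniformly Lipschitz in $x$, and bounded at $(y,z)=0$. For $m,M\ge1$ put
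\[
\psi^{m,M}:=(\psi\wedge M)\vee(-m),\qquad f^M:=f\wedge(M+K|y|+K|z|),\qquad f^{m,M}:=f^M\vee(-m-K|y|-K|z|),
\]
\[
\bar f^{m,M}(t,x,y,z,\alpha):=\sup_{t',x',\alpha'}\big\{f^{m,M}(t',x',y,z,\alpha')-m\big(|t-t'|+|x-x'|+d_A(\alpha,\alpha')\big)\big\}.
\]
Then $0\le f-f^M\le(f_0-M)^+$. The drivers $\bar f^{m,M}$ are regular, and they decrease to $f^M$ as $m\to\infty$ because $f$ is u.s.c.

\subsection{Viscosity solutions}

\begin{defn}
A u.s.c.\ function $v$ is an \emph{$f$-subsolution} at $(t,x)$, $t<T$, if
\[
\varphi_t(t,x)+H(t,x,v(t,x),D\varphi(t,x),D^2\varphi(t,x))\ge0
\]
for every $C^2$ function $\varphi$ such that $v-\varphi$ has a local maximum at $(t,x)$. For l.s.c.\ functions, \emph{$f$-supersolutions} are defined with local minima and the opposite inequality. We use the same terms for other drivers, changing $H$ accordingly.

A \emph{subsolution of \eqref{eq:qvi}} is a u.s.c.\ $v:\D\to\R$ that is an $f$-subsolution at each point of $\{t<T,\ v>\mcM v\}$ and satisfies $v\le\psi\vee\mcM v$ at $t=T$. A \emph{supersolution of \eqref{eq:qvi}} is an l.s.c.\ $f$-supersolution $v$ with $v\ge\mcM v$ on $\D$ and $v(T,\cdot)\ge\psi$. A \emph{solution} is both.
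\end{defn}

For $m\ge2$, let $\mcM_m$ be the operator $\mcM$ with the reduced cost $(1-1/m)\ell$.

\begin{lem}\label{lem:M}
Let $v\in\Pi_\Phi$ be u.s.c. Then $\mcM v$ and $\mcM_mv$ are u.s.c.\ with values in $[-\infty,\infty)$. On $\{\mcM v>-\infty\}$ the supremum in $\mcM v$ is attained at a Borel function $\hat b(t,x)$. Along $\hat b$, both $\ell$ and $\Gamma$ are bounded on bounded subsets of $\{v\le\mcM v\}$. If $v_m\in\Pi_\Phi$ are u.s.c.\ and decrease to $v$, then $\mcM_mv_m\downarrow\mcM v$.
\end{lem}

\begin{proof}
For $c>0$ the function $v(t,\Gamma)-c\ell$ is u.s.c. Where $\ell$ is finite it is at most $C(\Phi(x)+C_0\ell)^p-c\ell$, with $p<1$. Over bounded sets of $x$, therefore, $\ell$ is bounded on its superlevel sets, and these sets are compact. This gives semicontinuity, attainment and the bounds. It also allows a decreasing limit to be interchanged with the supremum. The set of maximizers is Borel with compact sections, so it has a Borel selector \cite[Theorem 18.18]{Kechris}.
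\end{proof}

For any $r\geq1$, the function $\Lambda(t,x):=e^{\lambda(T-t)}(1+|x|^2)^r$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda_t+\mcL^\alpha\Lambda+K\Lambda+K|\sigma^\top D\Lambda|\le-\Lambda
\end{equation}
when $\lambda$ is large. We need comparison only for the local equation, and only for continuous drivers such that, for each $R$ and some modulus $\omega_R$,
\begin{equation}\label{eq:structure}
|f(t,x,y,z,\alpha)-f(t,x',y,z,\alpha)|\le\omega_R\big(|x-x'|(1+|z|)\big)\quad\text{when }|x|,|x'|,|y|\le R.
\end{equation}
Regular drivers have this property. The next lemma is standard; we include the argument because the obstacle is only semicontinuous.

\begin{lem}\label{lem:comp}
Let $f$ be continuous and satisfy \eqref{eq:structure}. On $[0,s]\times\R^n$ let $v$ be u.s.c.\ and $w$ l.s.c., both of polynomial growth, and let $g\le w$ be u.s.c.\ with values in $[-\infty,\infty)$. Suppose that for $t<s$ the function $w$ is an $f$-supersolution, and $v$ is an $f$-subsolution wherever $v>g$. If $v(s,\cdot)\le w(s,\cdot)$, then $v\le w$.
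\end{lem}

\begin{proof}
Take $\Lambda$ growing faster than $|v|+|w|$. If the claim fails, $c:=\max(v-w)/\Lambda$ is positive and is attained at some $(\bar t,\bar x)$ with $\bar t<s$. By \eqref{eq:Lambda}, $\tilde w:=w+c\Lambda$ satisfies the supersolution inequality with $-c$ in place of $0$. Moreover $v\le\tilde w$, and $v=\tilde w>g$ at $(\bar t,\bar x)$. With both points in a compact neighbourhood of $(\bar t,\bar x)$, maximize
\[
v(t,x)-\tilde w(t',x')-\tfrac j2|x-x'|^2-\tfrac i2|t-t'|^2-|x-\bar x|^4-|t-\bar t|^2.
\]
As $i,j\to\infty$, the four penalties tend to zero at the maximum, and both $v(t,x)$ and $\tilde w(t',x')$ tend to $v(\bar t,\bar x)$. Since $g$ is u.s.c., the subsolution inequality eventually applies to the limiting jets at $(t,x)$.

By \cite[Theorem 3.2]{CIL} there are limiting jets whose time components differ by $o(1)$, whose spatial gradients are $j(x-x')+o(1)$ and $j(x-x')$, and whose spatial Hessians are $P+o(1)$ and $P'$, where $e^\top Pe-e'^\top P'e'\le3j|e-e'|^2$ for all $e,e'$. Subtract the two viscosity inequalities and let $i\to\infty$ along a subsequence, with $j$ fixed. This gives
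\[
c\le Cj|x-x'|^2+\omega_R\big(|x-x'|+Cj|x-x'|^2\big)+o(1),
\]
which is false for large $j$.
\end{proof}

\subsection{Backward semigroups}

Let $\mcQ$ be the set of measures whose density is the stochastic exponential of $\int\zeta\,dW$, with $\zeta$ progressive and $|\zeta|\le K$. Write $\E^Q_t:=\E^Q[\,\cdot\,|\mcF_t]$, $\E_t:=\E^\Prob_t$ and $\bE_t:=\esssup_{Q\in\mcQ}\E^Q_t$. Ratios of the conditional densities have uniformly bounded conditional moments of each order. H\"older's inequality thus gives
\begin{equation}\label{eq:holder}
\bE_t[\xi^p]\le C_p\big(\E^Q_t[\xi]\big)^p\qquad\text{for }\xi\ge0,\ p\in(0,1),\ Q\in\mcQ .
\end{equation}

For $i=1,2$, let $dY^i=-g^i(s,Y^i,Z^i)\,ds+Z^i\,dW+dA^i$ up to a stopping time $\rho\in[t,T]$. Here the $g^i$ are $K$-Lipschitz, and the data, including the total variation of $A^i$, are square integrable. The $A^i$ may jump at time $t$. The usual linearization \cite{EPQ} provides $Q\in\mcQ$ and $\pi_s=\exp\int_t^s\zeta'_r\,dr$, with $|\zeta'|\le K$, such that
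\begin{equation}\label{eq:lin}
Y^1_{t-}-Y^2_{t-}=\E^Q_t\Big[\pi_\rho(Y^1_\rho-Y^2_\rho)+\int_t^\rho\pi_s(g^1-g^2)(s,Y^2_s,Z^2_s)\,ds-\int_{[t,\rho]}\pi_s\,d(A^1-A^2)_s\Big].
\end{equation}
The same holds with a stopping time in place of $t$. This formula contains the comparison and stability theorems for BSDEs.

\begin{defn}\label{def:J}
Let $Y^{m,M}$ solve \eqref{eq:bsde} with $(\psi,f,\Xi)$ replaced by $(\psi^{m,M},f^{m,M},\Xi\wedge m)$. By \eqref{eq:lin}, $Y^{m,M}_{t-}$ is non-increasing in $m$ and non-decreasing in $M$. We set
\[
J^M:=\lim_{m\to\infty}Y^{m,M}_{t-},\qquad J(t,x;u,\alpha):=\lim_{M\to\infty}J^M.
\]
\end{defn}

If the data of \eqref{eq:bsde} are square integrable, then $J=Y_{t-}$ by \eqref{eq:lin} and dominated convergence. Thus $J$ extends the payoff of \cite{P21}.

For a free trajectory and stopping times $\eta\le\rho$, let $G_{\eta,\rho}[\xi]$ be the value at $\eta$ of the solution of the BSDE with driver $f(s,X_s,\cdot,\cdot,\alpha_s)$ and terminal value $\xi$ at $\rho$. These operators are monotone and satisfy $G_{\eta,\lambda}\circ G_{\lambda,\rho}=G_{\eta,\rho}$. Suppose that $f_0(s,X_s,\alpha_s)$ is uniformly bounded on the intervals involved, that $\rho_k\to\rho$, and that $\xi_k,\xi$ are uniformly bounded with $(\xi_k-\xi)^+\to0$ in probability. Applying \eqref{eq:lin} on $[\eta,T]$ to the drivers $\ett_{\{s\le\rho_k\}}f$ and $\ett_{\{s\le\rho\}}f$ gives
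\begin{equation}\label{eq:fatou}
y\le G_{\eta,\rho_k}[\xi_k]\ \text{ for all }k\quad\Longrightarrow\quad y\le G_{\eta,\rho}[\xi].
\end{equation}

The only control-theoretic result that we import concerns the problem without impulses. It is the case of \cite{BL} in which one player has a single action.

\begin{prop}\label{prop:BL}
Let the driver be regular and let $\phi$ be bounded and Lipschitz. For free trajectories started at $(r,x)$, $r\le s$, put $S_{r,s}\phi(x):=\essinf_\alpha G_{r,s}[\phi(X_s)]$. This is a deterministic, bounded, continuous function of $(r,x)$, and it is a sub- and supersolution for that driver when $r<s$.
\end{prop}

Here $G_{r,s}[\phi(X_s)]$ is Lipschitz in $x$ uniformly in $\alpha$, and controls can be pasted on sets of $\mcF_r$. It follows that, for any $\mcF_r$-measurable starting point $X_r$ and any control,
\begin{equation}\label{eq:S}
S_{r,s}\phi(X_r)\le G_{r,s}[\phi(X_s)].
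\end{equation}
It also follows that for each $\eps>0$ there are a countable Borel partition $(O_l)$ of $\R^n$ and controls $\alpha^l$, not depending on $X_r$, such that $\sum_l\ett_{\{X_r\in O_l\}}\alpha^l$ gives equality in \eqref{eq:S} up to $\eps$.

\section{Forward-backward SDEs with impulses}\label{sec:fbsde}

In this section $(u,\alpha)\in\mcU_t\times\mcA_t$ is arbitrary, and constants do not depend on $u,\alpha,m$ or $M$. Without \eqref{eq:confine}, the state can only be estimated in terms of the cost spent.

\subsection{Estimates for the controlled diffusion process}

\begin{lem}\label{lem:tight}
Given $x$, $B$ and $\eps>0$, there is an $R$ with the following property. With $\mcF_t$-conditional probability at least $1-\eps$, every state visited while the accumulated cost is at most $B$ has norm less than $R$. This includes the states between simultaneous impulses.
\end{lem}

\begin{proof}
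At most $B/\delta$ impulses are involved. By Assumption~\ref{ass:main}.ii, impulses of cost at most $B$ send each ball into a ball. By the standard moment estimate, a free trajectory started in a ball stays in a larger ball with conditional probability as close to one as we wish. Apply these two facts alternately, at most $B/\delta+1$ times.
\end{proof}

Put $\Phi_{s,m}:=\Phi(X_s)\ett_{\{\Xi_s<m\}}$.

\begin{lem}\label{lem:Phi}
For $Q\in\mcQ$ and every stopping time $\rho\in[t,T]$, we have $\E^Q_t[\Phi_{\rho,m}]\le C\big(\Phi(x)+\E^Q_t[\Xi_T\wedge m]\big)$.
\end{lem}

\begin{proof}
Consider $e^{-C_0(s-t)}\Phi_{s,m}-C_0(\Xi_s\wedge m)$. By Assumption~\ref{ass:main}.iv it does not increase at impulses, and between impulses its drift under $Q$ is non-positive. It is therefore at most $\Phi(x)$ plus a continuous local $Q$-martingale started at zero. This local martingale is bounded below, so it is a supermartingale.
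\end{proof}

\subsection{Estimates for the BSDE}

The next lemma converts a lower bound on the payoff into moment bounds.

\begin{lem}\label{lem:apriori}
Suppose that for some $Q\in\mcQ$, some stopping time $\eta\in[t,T]$ and constants $C_1,c>0$,
\[
y\le\E^Q_t\Big[C_1\Phi_{\eta,m}^\gamma+C_1\int_t^T\Phi_{s,m}^\gamma\,ds-c\,(\Xi_T\wedge m)\Big].
\]
Then $y\le C\Phi^\gamma(x)$, and for all $p\in(0,1)$ and all stopping times $\rho\in[t,T]$,
\[
\bE_t\big[(\Xi_T\wedge m)^p+\Phi_{\rho,m}^p\big]\le C_p(\Phi(x)+y^-).
\]
\end{lem}

\begin{proof}
Let $e:=\E^Q_t[\Xi_T\wedge m]$. Lemma~\ref{lem:Phi}, Jensen's inequality and $\gamma<1$ give
\[
y\le C(\Phi(x)+e)^\gamma-ce\le C\Phi^\gamma(x)-ce/2.
\]
This proves the first claim and shows that $e\le C(\Phi(x)+y^-)$. The second claim follows from Lemma~\ref{lem:Phi} and \eqref{eq:holder}.
\end{proof}

Fix $p\in(\gamma,1)$ and put $\kappa:=p/\gamma-1>0$. Then
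\begin{equation}\label{eq:tail}
(\psi-M)^++(f_0-M)^+\le CM^{-\kappa}\Phi^p .
\end{equation}

\begin{prop}\label{prop:trunc}
We have $J\le C\Phi^\gamma(x)$. If $J^M\le c$ for a real number $c$, then $J\le c+CM^{-\kappa}(\Phi(x)+c^-)$.
\end{prop}

\begin{proof}
Apply \eqref{eq:lin} with $Y^1=Y^{m,M'}$ and $Y^2=0$. On $\{\Xi_T\ge m\}$ the rewards contribute at most $e^{KT}(1+T)M'$, which is below $e^{-KT}m/2$ for large $m$. For such $m$, Lemma~\ref{lem:apriori} applies to $y=Y^{m,M'}_{t-}\geq J^{M'}$, with constants independent of $m$ and $M'$. This proves the first claim.

Letting $m\to\infty$ and then $M'\to\infty$, we also find that on the event $\{J>c\}\in\mcF_t$ we have $\Xi_T<\infty$ and $\bE_t[\Phi^p(X_\rho)]\le C(\Phi(x)+c^-)$ for all $\rho$. On this event, \eqref{eq:lin} and \eqref{eq:tail} give
\[
Y^{m,M'}_{t-}-Y^{m,M}_{t-}\le CM^{-\kappa}(\Phi(x)+c^-)\qquad\text{for all $m$ and all $M'\ge M$}.
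\]
Let $m\to\infty$ and then $M'\to\infty$.
\end{proof}

\section{Dynamic programming inequalities}\label{sec:dpp}

We do not prove a dynamic programming principle for $V_\pm$. We prove one inequality for subsolutions and the opposite one for continuous supersolutions, and obtain a strategy from each.

\subsection{Subsolutions and feedback impulses}

\begin{lem}\label{lem:submart}
Let $O\subset[0,T)\times\R^n$ be bounded and open, and let $w$ be a bounded u.s.c.\ $f$-subsolution on $O$. Let $X$ be a free trajectory started at $\eta$, and let $\rho\ge\eta$ be a stopping time. Suppose that on $\{\eta<\rho\}$ the path $(s,X_s)_{\eta\le s\le\rho}$ stays in a compact set $D\subset O$. Then
\[
w(\eta,X_\eta)\le G_{\eta,\rho}[w(\rho,X_\rho)]\quad\text{on }\{\eta<\rho\}.
\]
\end{lem}

\begin{proof}
For large $M$ we have $\bar f^{m,M}\downarrow f$ on $O$, so $w$ is a subsolution for each of these drivers. By stability we may thus assume that $f$ is regular.

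We first extend $w$ to a global subsolution. Choose a smooth $\zeta:\D\to[0,1]$ that is $0$ near $D$ and $1$ outside a compact subset of $O$. For $L>\sup|w|$ put
\[
\tilde w:=(w-2L\zeta)\vee(-L)\ \text{ on }O,\qquad\tilde w:=-L\ \text{ elsewhere}.
\]
This function is bounded and u.s.c. It equals $w$ where $\zeta=0$ and $-L$ where $\zeta=1$. Both $w-2L\zeta$ and $-L$ satisfy the subsolution inequality up to a bounded error. Hence $\tilde w$ is an $(f+\chi)$-subsolution on $[0,T)\times\R^n$, where $\chi(t,x)\ge0$ is bounded and Lipschitz, vanishes on $D$, and is large on the support of $\zeta$. In the rest of the proof $G$ and $S$ refer to $f+\chi$. This does not change $G_{\eta,\rho}$.

Fix $s$ and a bounded Lipschitz $\phi\ge\tilde w(s,\cdot)$. By Lemma~\ref{lem:comp}, Proposition~\ref{prop:BL} and \eqref{eq:S},
\[
\tilde w(r,X_r)\le S_{r,s}\phi(X_r)\le G_{r,s}[\phi(X_s)].
\]
The last two processes are continuous, so a.s.\ this holds for all $r\in[\eta,s]$ at once. Let $\phi$ decrease to $\tilde w(s,\cdot)$. We obtain $\tilde w(\lambda,X_\lambda)\le G_{\lambda,s}[\tilde w(s,X_s)]$ on $\{\lambda\le s\}$, for every stopping time $\lambda\ge\eta$.

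Let $\rho_k$ be $\rho$ rounded up to the grid of mesh $2^{-k}T$. Backward induction over the grid gives
$\tilde w(\eta,X_\eta)\le G_{\eta,\rho_k}[\tilde w(\rho_k,X_{\rho_k})]$.
Upper semicontinuity and \eqref{eq:fatou} finish the proof.
\end{proof}

The set $\mcC$ in the next lemma need not be open, so Lemma~\ref{lem:submart} does not apply to $v$ directly.

\begin{lem}\label{lem:key}
Let $v:\D\to\R$ be locally bounded and u.s.c., and let $g:\D\to[-\infty,\infty)$ be u.s.c. Suppose that $v$ is an $f$-subsolution at each point of $\mcC:=\{t<T,\ v>g\}$. For a free trajectory started at $\eta$, let $\theta:=\inf\{s\ge\eta:(s,X_s)\notin\mcC\}$. Then $(\theta,X_\theta)\notin\mcC$ a.s. Moreover,
\begin{equation}\label{eq:key}
v(\eta,X_\eta)\le G_{\eta,\rho}[v(\rho,X_\rho)]
\end{equation}
for every stopping time $\rho\in[\eta,\theta]$ such that $X$ is uniformly bounded on $[\eta,\rho]$.
\end{lem}

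\begin{proof}
All entrance times below are stopping times by the d\'ebut theorem.

\emph{Step 1: separating $v$ from $g$.} Let $(t_0,x_0)\in\mcC$. Choose an affine function $q(s)$ with rational coefficients such that
\[
g(t_0,x_0)\vee(v(t_0,x_0)-1)<q(t_0)<v(t_0,x_0).
\]
If its slope is large enough, there is a neighbourhood $O\subset[0,T)\times\R^n$ of $(t_0,x_0)$ on which $g<q$ and $q$ is an $f$-subsolution. Points of $O$ where $v\ge q$ lie in $\mcC$. Hence $v\vee q$ is an $f$-subsolution on all of $O$. We take $O$, and a smaller neighbourhood $O'$ with $\overline{O'}\subset O$, from a countable base of bounded open sets. Countably many sets $O'\cap\{v>q\}$ then cover $\mcC$.

\emph{Step 2: moving forward from $\mcC$.} Let $\lambda\ge\eta$ be a stopping time. Let $E\in\mcF_\lambda$ have positive probability, with $(\lambda,X_\lambda)\in\mcC$ on $E$. We claim that there is a stopping time $\lambda'\ge\lambda$ such that $\{\lambda'>\lambda\}$ is a subset of $E$ of positive probability, the path stays in $\mcC$ during $[\lambda,\lambda')$, and
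\begin{equation}\label{eq:step}
v(\lambda,X_\lambda)\le G_{\lambda,\mu}[v(\mu,X_\mu)]\quad\text{for all stopping times }\mu\in[\lambda,\lambda'].
\end{equation}
By Step 1 we may shrink $E$ so that $(\lambda,X_\lambda)\in O'\cap\{v>q\}$ on $E$, for one triple $(O,O',q)$. On $E$, let $\nu>\lambda$ be the next exit time from $O'$ and put
\[
\lambda':=\nu\wedge\inf\{s\ge\lambda:v(s,X_s)<q(s)\}.
\]
Off $E$ put $\nu=\lambda'=\lambda$. On $E$ we have $v(s,X_s)\ge q(s)$ on the closed interval $[\lambda,\lambda']$, since $v$ is u.s.c. So the path is in $\mcC$ there, and \eqref{eq:step} is Lemma~\ref{lem:submart} applied to $v\vee q$.

It remains to exclude that $\lambda'=\lambda$ a.s. In that case the optional set
\[
\{(s,\omega):\lambda<s<\nu\wedge(\lambda+1/k),\ v(s,X_s)<q(s)\}
\]
projects onto $E$, up to a null set, for each $k$. The section theorem \cite[IV.84]{DM} provides stopping times $\mu_k\in[\lambda,\nu\wedge(\lambda+1/k)]$ such that $v(\mu_k,X_{\mu_k})<q(\mu_k)$ on $E$, outside a set of probability $1/k$. Then $(v\vee q)(\mu_k,X_{\mu_k})\to q(\lambda)$ in probability on $E$. Lemma~\ref{lem:submart} and \eqref{eq:fatou} give $v(\lambda,X_\lambda)\le q(\lambda)$ on $E$, a contradiction.

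\emph{Step 3: conclusion.} If $(\theta,X_\theta)\in\mcC$ had positive probability, Step 2 with $\lambda=\theta$ would contradict the definition of $\theta$.

For \eqref{eq:key}, consider the stopping times $\lambda\in[\eta,\rho]$ with $v(\eta,X_\eta)\le G_{\eta,\lambda}[v(\lambda,X_\lambda)]$. This family contains $\eta$, and by \eqref{eq:fatou} it is closed under increasing sequences. It has an a.s.\ maximal element $\lambda$: choose members $\lambda_{k+1}\ge\lambda_k$ with expectation within $1/k$ of the largest possible, and pass to the limit. If $E:=\{\lambda<\rho\}$ had positive probability, Step 2 and the semigroup property would make $\lambda'\wedge\rho$ a larger member. Hence $\lambda=\rho$.
\end{proof}

Let $v\in\Pi_\Phi$ be a subsolution of \eqref{eq:qvi}, and take $\hat b$ from Lemma~\ref{lem:M}. The \emph{feedback rule} $u^v$ is as follows: at the first time $s\le T$ at which the current state $x'$ satisfies $v(s,x')\le\mcM v(s,x')$, apply the impulse $\hat b(s,x')$, and start again from the new state at the same time. By Lemma~\ref{lem:key} with $g=\mcM v$, either such a first time exists, or the path reaches time $T$ without meeting $\{v\le\mcM v\}$. In the latter case
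\begin{equation}\label{eq:end}
v(T,X_T)\le\psi(X_T).
\end{equation}
Since the entrance times are attained, the decision at time $s$ depends only on the path up to $s$. The rule is therefore non-anticipative.

For an integer $k>|x|$, let $u^{v,k}$ follow this rule, but abandon it for good once $k$ impulses have been made or the state has norm at least $k$. This test is made continuously in time, and before and after each single impulse. Let $E_k$ be the event that the rule is abandoned, and let $\rho_k$ be the time at which this happens, with $\rho_k=T$ off $E_k$. We write $X^k,\Xi^k$ for the state and the cost under $u^{v,k}$.

\begin{prop}\label{prop:feedback}
For every subsolution $v\in\Pi_\Phi$ we have $u^v\in\mcU^S_t$ and
\[
J(t,x;u^v(\alpha),\alpha)\ge v(t,x)\quad\text{for all }\alpha\in\mcA_t.
\]
For each $\alpha^S\in\mcA^S_t$ there is a $u\in\mcU_t$ with $u=u^v(\alpha^S(u))$.
\end{prop}

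\begin{proof}
Increasing $\gamma$ and $p$ within this proof, we may assume that $v\le C\Phi^\gamma$. Constants may depend on $v$ and $(t,x)$, but not on $k$ or $\alpha$.

\emph{Step 1: the number of impulses is finite.} By Lemma~\ref{lem:M}, $\Xi^k_T$ is bounded and $X^k$ is bounded on $[t,\rho_k]$, for each $k$. Let $\tilde Y^k$ solve the BSDE on $[t,\rho_k]$ with driver $f$, cost $\Xi^k$ and terminal value $v(\rho_k,X^k_{\rho_k})$. Between impulses we have \eqref{eq:key}, and each impulse raises $v$ by at least its cost. Backward induction over the at most $k$ impulses gives
\begin{equation}\label{eq:stopped}
v(t,x)\le\tilde Y^k_{t-}.
\end{equation}
By \eqref{eq:lin} with $Y^2=0$, Lemma~\ref{lem:apriori} applies with $y=v(t,x)$ and any $m$ exceeding the bound on $\Xi^k_T$. Hence
\begin{equation}\label{eq:mom}
\bE_t\big[(\Xi^k_T)^p+\Phi^p(X^k_\rho)\big]\le C\quad\text{for all stopping times }\rho\in[t,T].
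\end{equation}
If $k>B/\delta$, then on $E_k$ either $\Xi^k_T>B$, or the state reaches norm $k$ at an accumulated cost of at most $B$. By \eqref{eq:mom} and Lemma~\ref{lem:tight}, $\Prob(E_k|\mcF_t)\to0$ uniformly in $\alpha$ and $\omega$. Using \eqref{eq:holder}, \eqref{eq:mom} and H\"older's inequality, we obtain numbers $\eps_k\to0$, independent of $\alpha$, with
\begin{equation}\label{eq:Ek}
\bE_t[\ett_{E_k}]\le\bE_t\big[\Phi^\gamma(X^k_{\rho_k})\ett_{E_k}\big]\le\eps_k .
\end{equation}
Off $E_k$, the rules $u^v$ and $u^{v,k}$ agree and make fewer than $k$ impulses. So $\Prob(N\ge k)\le\eps_k$ under $u^v(\alpha)$, and $u^v\in\mcU^S_t$.

\emph{Step 2: the payoff.} Let $Y^{m,M}$ belong to $(u^v(\alpha),\alpha)$, and compare it with $\tilde Y^k$ on $[t,\rho_k]$ by \eqref{eq:lin}. The states agree before $\rho_k$, and $f-f^{m,M}\le(f_0-M)^+$. The cost term contributes at most $e^{KT}m\ett_{E_k}$. Off $E_k$, the terminal difference is at most $(\psi(X^k_T)-M)^+$ by \eqref{eq:end}. On $E_k$ it is at most $C\Phi^\gamma(X^k_{\rho_k})+C_{m,M}$, because $Y^{m,M}$ is bounded. Thus \eqref{eq:tail} and \eqref{eq:stopped}--\eqref{eq:Ek} give
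\[
v(t,x)\le Y^{m,M}_{t-}+CM^{-\kappa}+C_{m,M}\,\eps_k .
\]
Let $k$, $m$ and $M$ tend to infinity, in this order.

\emph{Step 3: the fixed point.} Put $u^0:=\emptyset$, $\alpha^j:=\alpha^S(u^j)$ and $u^{j+1}:=[u^v(\alpha^j)]_{j+1}$. Let $\tau_{j+1}$ be the time of impulse number $j+1$ in $u^{j+1}$. We show by induction that $u^{j+1}$ extends $u^j$. If it does, then $\alpha^{j+1}=\alpha^j$ on $[t,\tau_{j+1}\wedge T]$. Hence $u^v(\alpha^{j+1})$ and $u^v(\alpha^j)$ have the same first $j+1$ impulses, and $u^{j+2}$ extends $u^{j+1}$.

The common extension $u$ belongs to $\mcU_t$, since $\Prob(\tau_{j+1}\le T)\le\eps_{j+1}$ for large $j$. For each $j$ we have $\alpha^S(u)=\alpha^j$ on $[t,\tau_{j+1}\wedge T]$, and therefore $[u^v(\alpha^S(u))]_{j+1}=[u]_{j+1}$.
\end{proof}

\subsection{Supersolutions and sampled strategies}

A strategy $\alpha^S$ is \emph{sampled} if there is a deterministic grid $t=t_0<\dots<t_I=T$ such that on $(t_i,t_{i+1}]$ it equals $\sum_l\ett_{\{X_{t_i}\in O_{i,l}\}}\alpha^{i,l}$, for fixed countable Borel partitions $(O_{i,l})_l$ and fixed controls $\alpha^{i,l}\in\mcA_{t_i}$. Sampled strategies belong to $\mcA^S_t$. If $\alpha^S$ is sampled and $u^S\in\mcU^S_t$, there is a pair $(u,\alpha)$ with
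\begin{equation}\label{eq:fixed}
u=u^S(\alpha),\qquad\alpha=\alpha^S(u).
\end{equation}
Indeed, $\alpha$ on $[t,t_i]$ determines the impulses in $[t,t_i]$, hence $X_{t_i}$, hence $\alpha$ on $(t_i,t_{i+1}]$. This uses non-anticipativity of $u^S$ at deterministic times only.

\begin{defn}
For $M\ge1$, let $\scS^M$ be the set of bounded continuous $w:\D\to\R$ such that, for some $m\ge2$,
\[
w\text{ is an $\bar f^{m,M}$-supersolution},\qquad w\ge\mcM_mw,\qquad w(T,\cdot)\ge\psi\wedge M.
\]
\end{defn}

These conditions remain true when $m$ is increased. The reduced cost in $\mcM_m$ leaves the minimizer a margin at every impulse, which the next proof uses.

\begin{prop}\label{prop:sampled}
Let $w\in\scS^M$, $(t,x)\in\D$ and $\eps>0$. There is a sampled strategy $\alpha^S$ such that
$J^M(t,x;u,\alpha^S(u))\le w(t,x)+\eps$ for all $u\in\mcU_t$.
\end{prop}

\begin{proof}
In this proof $G$, $S$ and the processes $Y,Y'$ have the driver $\bar f^{m,M}$ that belongs to $w$. Let $L\ge1$ bound $|w|$ and all solutions of BSDEs with this driver, no cost, and terminal value bounded by $\sup|w|$. Put $B:=8mLe^{2KT}$. We choose a radius $R>|x|$ and then a uniform grid $(t_i)$ of mesh $h$ at the end.

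\emph{Step 1: the strategy.} Choose Lipschitz functions $\phi_i\le w(t_i,\cdot)$ with $|\phi_i|\le\sup|w|$ and $\phi_i\ge w(t_i,\cdot)-h^2$ on $\{|x|\le R+1\}$. By Lemma~\ref{lem:comp}, $S_{t_i,t_{i+1}}\phi_{i+1}\le w(t_i,\cdot)$. On $(t_i,t_{i+1}]$, let $\alpha^S$ use the $h^2$-optimal control described after \eqref{eq:S}.

Fix $u$. On $[t_i,t_{i+1})$ let $X'$ be the free trajectory from $(t_i,X_{t_i})$ under this control, and let $Y'_s:=G_{s,t_{i+1}}[\phi_{i+1}(X'_{t_{i+1}-})]$, computed along $X'$. Set $Y'_{t-}:=w(t,x)$ and $Y'_T:=w(T,X_T)$. Then $|Y'|\le L$ and
\begin{equation}\label{eq:Yprime}
Y'_{t_i}\le w(t_i,X_{t_i})+h^2\quad\text{for all }i.
\end{equation}
Let $Y$ solve the BSDE along $X$ with terminal value $w(T,X_T)$ and cost $\Xi\wedge B$. Then $Y\le L$. Since $B\ge m\vee L$, we also have $J^M\le Y^{B,M}_{t-}\le Y_{t-}$.

\emph{Step 2: the jumps of $Y'$.} Let $\rho:=\inf\{s\geq t:\Xi_s\ge B\text{ or }|X_s|\ge R\}\wedge T$, and put
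\[
F_1:=\{\Xi_\rho\ge B\},\qquad F_2:=\{\Xi_\rho<B,\ |X_\rho|\ge R\}.
\]
Let $o_h$ be the largest oscillation of $X'$, or of the continuous part of $X$, on any of the intervals $[t_i,t_{i+1})\cap[t,\rho)$. The Burkholder--Davis--Gundy inequality, summed over the intervals, gives $\E_t[o_h^4]\le C_Rh$.

Write $\Delta_i:=Y'_{t_i}-Y'_{t_i-}$. Call a grid point $t_i\le\rho$ \emph{good}, unless $t_i=\rho$ and $F_1\cup F_2$ occurs. Each impulse raises $w$ by at most $1-1/m$ times its cost. In particular $\Delta_0\le(1-1/m)\Xi_t+h^2$. For good $t_i$ with $i\ge1$, we have $\Xi_{t_i}<B$ and $|X|<R$ on $[t,t_i]$. There are two cases.

If $(t_{i-1},t_i]$ contains no impulse, then $X'_{t_i-}=X_{t_i}$, and \eqref{eq:Yprime} gives $\Delta_i\le2h^2$.

Otherwise, compare both $w(t_i,X_{t_i})$ and $w(t_i,X'_{t_i-})$ with $w(t_{i-1},X_{t_{i-1}})$. If $\omega$ is the modulus of continuity of $w$ on $[0,T]\times\{|x|\le R+1\}$, we get
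\[
\Delta_i\le(1-1/m)(\Xi_{t_i}-\Xi_{t_{i-1}})+2h^2+e_h,\qquad e_h:=(B/\delta+2)\,\omega(h+o_h)+2L\ett_{\{o_h>1\}}.
\]
The second case occurs for at most $B/\delta$ good points.

\emph{Step 3: comparing $Y$ with $Y'$.} Apply \eqref{eq:lin} on $[t,\rho]$. The two drivers differ only on grid intervals that contain an impulse before $\rho$. Their integrated difference is therefore at most $m(B/\delta)h(2R+o_h)$. The terminal difference vanishes off $F_1\cup F_2$. On $F_1\cup F_2$, the terminal difference and a possible jump at a grid point that is not good add up to at most $4L$.

For small $h$ we have $(1-1/m)\pi_{t_i}\le(1-1/(2m))\pi_s$ whenever $|s-t_i|\le h$. Thus the cost terms in the good jumps use up at most the fraction $1-1/(2m)$ of $\int_{[t,\rho]}\pi\,d(\Xi\wedge B)$. Altogether,
\[
Y_{t-}-w(t,x)\le\E^Q_t\Big[4Le^{KT}\ett_{F_1\cup F_2}-\frac{e^{-KT}B}{2m}\ett_{F_1}+C\big(h+ho_h+e_h\big)\Big],
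\]
where $C$ does not depend on $h$ or $u$. The terms on $F_1$ cancel by the choice of $B$. By Lemma~\ref{lem:tight} and \eqref{eq:holder}, the term on $F_2$ contributes at most $\eps/2$ for large $R$, uniformly in $h$ and $u$. For this $R$, the remaining terms contribute at most $\eps/2$ when $h$ is small.
\end{proof}

\section{The value function as the largest subsolution of the HJBI-QVI}\label{sec:value}

The set $\scS^M$ contains $Me^{(K+1)(T-t)}$ and is closed under finite minima. Fix $\Lambda$ as in \eqref{eq:Lambda} and $C_2$ with $|\psi|+|f_0|\le C_2\Lambda$. Then $-C_2\Lambda$ is a subsolution for each driver $\bar f^{m,M}$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:lower}
w\ge-C_2\Lambda\quad\text{for all $M$ and all $w\in\scS^M$}.
\end{equation}
Hence
\[
v^M:=\inf_{w\in\scS^M}w
\]
is a u.s.c.\ member of $\Pi_\Phi$. It satisfies $v^M\ge\mcM v^M$ and $v^M(T,\cdot)\ge\psi\wedge M$.

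\begin{lem}\label{lem:perron}
The function $v^M$ is a subsolution of \eqref{eq:qvi}.
\end{lem}

\begin{proof}
Write $v=v^M$. By Lindel\"of's theorem there are $w_m\in\scS^M$ with $w_m\downarrow v$. By Lemma~\ref{lem:M}, $\mcM_mw_m\downarrow\mcM v$. Suppose that the subsolution property fails at $(t_0,x_0)$; in particular $v>\mcM v$ there. We construct a member of $\scS^M$ that is smaller than $v$ at this point.

\emph{The case $t_0<T$.} There is a $C^2$ function $\varphi$ such that $v-\varphi$ has a strict local maximum, equal to zero, at $(t_0,x_0)$, and $\varphi_t+H<0$ there. The Hamiltonians of $\bar f^{m,M}$ are continuous and decrease to a limit that is at most $H$. We can therefore choose $m$, then a small closed ball $D\subset[0,T)\times\R^n$ around $(t_0,x_0)$, and then $\eps>0$, such that
\[
\varphi-\eps\text{ is an $\bar f^{m,M}$-supersolution on }D,\qquad\mcM_mw_m<\varphi-\eps\text{ on }D,\qquad v<\varphi-\eps\text{ on }\partial D.
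\]
By compactness, $w_j<\varphi-\eps$ on $\partial D$ for some $j\ge m$. Put $w:=w_j\wedge(\varphi-\eps)$ on $D$ and $w:=w_j$ elsewhere. This function is bounded and continuous, and it is an $\bar f^{m',M}$-supersolution for large $m'$. For such $m'$ we have $\mcM_{m'}w\le\mcM_{m'}w_j\le w_j$ everywhere, and $\mcM_{m'}w\le\mcM_mw_m<\varphi-\eps$ on $D$. So $w\in\scS^M$, although $w(t_0,x_0)<v(t_0,x_0)$.

\emph{The case $t_0=T$.} Now $c:=v(T,x_0)$ also exceeds $\psi(x_0)$. Choose $m$ and $r,\eps>0$ so that $\psi\vee\mcM_mw_m<c-\eps$ on $D:=[T-r,T]\times\{|x-x_0|\le r\}$. Let
\[
\varphi(t,x):=c+L_1|x-x_0|^2+L_2(T-t).
\]
Take first $L_1$ and then $L_2$ large. Then $w_m<\varphi-\eps$ on $\partial D$. Also, $\varphi-\eps$ is an $\bar f^{m,M}$-supersolution at the points of $D$ where it does not exceed $w_m$, since its values there are bounded independently of $L_2$. The construction above, with $j=m$, gives the same contradiction.
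\end{proof}

\begin{thm}\label{thm:value}
Under Assumption~\ref{ass:main}, with strategies and payoff as in Definitions~\ref{def:strat} and~\ref{def:J}, there is a deterministic u.s.c.\ function $V\in\Pi_\Phi$ with the following properties.
\begin{enumerate}[a)]
\item The game has a value: $V_-(t,x)=V_+(t,x)=V(t,x)$ for all $(t,x)\in\D$.
\item $V$ is the largest subsolution of \eqref{eq:qvi} in $\Pi_\Phi$. It satisfies $V\ge\mcM V$ and $V(T,\cdot)\ge\psi$.
\item The feedback rule $u^V$ is optimal: $J(t,x;u^V(\alpha),\alpha)\ge V(t,x)$ for all $\alpha\in\mcA_t$.
\item For each $(t,x)$ and $\eps>0$ there is a sampled strategy $\alpha^S$ with $J(t,x;u,\alpha^S(u))\le V(t,x)+\eps$ for all $u\in\mcU_t$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $(t,x)$, $M$ and $\eps>0$. Propositions~\ref{prop:sampled} and~\ref{prop:trunc}, together with \eqref{eq:lower}, give a sampled strategy such that
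\begin{equation}\label{eq:upper}
J(t,x;u,\alpha^S(u))\le v^M(t,x)+r_M(x)+\eps\quad\text{for all }u,\qquad r_M(x):=CM^{-\kappa}\big(\Phi(x)+\Lambda(0,x)\big).
\end{equation}
Let $v\in\Pi_\Phi$ be any subsolution. Play $u^v$ against this strategy, as in \eqref{eq:fixed}. Propositions~\ref{prop:feedback} and~\ref{prop:trunc} show that
\begin{equation}\label{eq:max}
v\le v^M+r_M\quad\text{and}\quad v\le C\Phi^\gamma,
\end{equation}
with constants that do not depend on $v$. By Lemma~\ref{lem:perron} this applies to every $v^{M'}$. Hence $V:=\sup_{M'}v^{M'}$ satisfies $v^M\le V\le v^M+r_M$. So $v^M\to V$ locally uniformly, and $V$ is a u.s.c.\ member of $\Pi_\Phi$. It inherits the inequalities $V\ge\mcM V$ and $\psi\le V(T,\cdot)\le\psi\vee\mcM V(T,\cdot)$.

To see that $V$ is a subsolution, let $V-\varphi$ have a strict local maximum at a point $(t_0,x_0)$ with $t_0<T$ and $V>\mcM V$. There are local maximum points $(t_M,x_M)\to(t_0,x_0)$ of $v^M-\varphi$ with $v^M(t_M,x_M)\to V(t_0,x_0)$. Since $\mcM v^M\le\mcM V$ and $\mcM V$ is u.s.c., we have $v^M>\mcM v^M$ at these points for large $M$. The subsolution inequality holds there, and it passes to the limit because $H$ is u.s.c. With \eqref{eq:max}, this proves b).

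Now c) follows from Proposition~\ref{prop:feedback}, and d) from \eqref{eq:upper}. They give $V_+\ge V$ and $V_-\le V$. Combining c) with the fixed point in Proposition~\ref{prop:feedback} gives $V_-\ge V$. Combining d) with \eqref{eq:fixed} gives $V_+\le V$.
\end{proof}

\section{Uniqueness of viscosity solutions to the HJBI-QVI}\label{sec:unique}

Comparison for \eqref{eq:qvi} can be recovered by making the hypotheses two-sided.

\begin{ass}\label{ass:two}
\begin{enumerate}[i)]
\item $|\psi|+|f_0|\le C\Phi^\gamma$.
\item $\psi$, $f$ and each $\ell(\cdot,\cdot,b)$ are continuous, and $f$ satisfies \eqref{eq:structure}.
\end{enumerate}
\end{ass}

\begin{lem}\label{lem:finite}
Under Assumption~\ref{ass:two}.i, let $v\in\Pi_\Phi$ be a subsolution and fix $(t,x)$. There are numbers $\eps'_k\to0$ such that $J(t,x;u^{v,k}(\alpha),\alpha)\ge v(t,x)-\eps'_k$ for all $\alpha\in\mcA_t$.
\end{lem}

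\begin{proof}
We use the notation of the proof of Proposition~\ref{prop:feedback}. Under $u^{v,k}$ the data of \eqref{eq:bsde} are square integrable; let $Y^k$ be the solution. No impulse occurs after $\rho_k$. So \eqref{eq:lin} and Lemma~\ref{lem:Phi}, both applied from time $\rho_k$, give $Y^k_{\rho_k}\ge-C\Phi^\gamma(X^k_{\rho_k})$. Together with \eqref{eq:end}, this yields
\[
v(\rho_k,X^k_{\rho_k})-Y^k_{\rho_k}\le C\Phi^\gamma(X^k_{\rho_k})\ett_{E_k}.
\]
Now \eqref{eq:lin}, \eqref{eq:stopped} and \eqref{eq:Ek} give $v(t,x)\le Y^k_{t-}+C\eps_k$.
\end{proof}

Let $V^k_\pm$ be the value functions obtained when $\mcU_t$ is replaced by $\mcU^k_t$.

\begin{prop}\label{prop:comp}
Under Assumption~\ref{ass:two}, $V^k_-=V^k_+=:V^k$ increases to $V$. Every supersolution $w\in\Pi_{pg}$ of \eqref{eq:qvi} satisfies $w\ge V$.
\end{prop}

\begin{proof}
Add a coordinate $c$ to the state that is constant between impulses and drops by one at each impulse. Let the cost be $+\infty$ when $c<1$. The enlarged game satisfies Assumption~\ref{ass:main}, so it has a value $\hat V$ by Theorem~\ref{thm:value}. For $c\in[k,k+1)$, its payoff agrees with $J$ on $\mcU^k_t$. Its optimal feedback rule uses only impulses of finite cost, so this rule and the fixed-point construction of Proposition~\ref{prop:feedback} stay within $\mcU^k_t$. The last paragraph of the proof of Theorem~\ref{thm:value} then shows that $V^k_\pm(t,x)=\hat V(t,x,c)$. Clearly $V^k_+\le V^{k+1}_+\le V$, and Lemma~\ref{lem:finite} with $v=V$ gives $V^k\uparrow V$.

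Put $g_0:=-\infty$ and $g_k:=\mcM V^{k-1}$ for $k\ge1$. The subsolution property of $\hat V$ at $c=k+\frac12$ says that $V^k$ is an $f$-subsolution where $V^k>g_k$, and that $V^k\le\psi\vee g_k$ at $t=T$. If $g_k\le w$, Lemma~\ref{lem:comp} gives $V^k\le w$, and then $g_{k+1}\le\mcM w\le w$. By induction, $V^k\le w$ for all $k$.
\end{proof}

\begin{thm}\label{thm:unique}
Let Assumptions~\ref{ass:main} and~\ref{ass:two} hold.
\begin{enumerate}[a)]
\item $V$ is continuous and is the unique solution of \eqref{eq:qvi} in $\Pi_\Phi$. Moreover, $v\le V\le w$ for every subsolution $v\in\Pi_\Phi$ and every supersolution $w\in\Pi_{pg}$.
\item The identity $V_-=V_+=V$ persists if non-anticipativity is required only on deterministic intervals $[t,s]$, and if $\mcU_t$ is replaced by any subset that contains $\bigcup_k\mcU^k_t$.
\end{enumerate}
\end{thm}

\begin{proof}
a) By Theorem~\ref{thm:value} and Proposition~\ref{prop:comp}, it suffices to show that $V$ is l.s.c.\ and a supersolution. Let $\ell_j$ equal $\ell$ when $t$ is a multiple of $2^{-j}T$, and $+\infty$ otherwise. This cost satisfies Assumption~\ref{ass:main}. Let $\scS_j$ be the class $\scS^M$ formed with the cost $\ell_j$ and $M=j$, and let $v_j$ be its infimum. By Lemma~\ref{lem:perron}, $v_j$ is a subsolution for the cost $\ell_j$, and hence for the smaller cost $\ell$. Thus $-C_2\Lambda\le v_j\le V$. Put
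\[
\underline V(t,x):=\liminf_{j\to\infty,\ (t',x')\to(t,x)}v_j(t',x')\le V(t,x).
\]
We show that the l.s.c.\ function $\underline V$ is a supersolution of \eqref{eq:qvi}.

On a given bounded set, all members of $\scS_j$ are $f$-supersolutions once $j$ is large. As $H$ is continuous, this property passes to infima and to lower relaxed limits \cite[Lemmas 4.2 and 6.1]{CIL}. So $\underline V$ is an $f$-supersolution.

Next, for $R,r>0$ there is an $L$ such that
\begin{equation}\label{eq:short}
v_j(t,x)\ge\Big(R\wedge\inf_{|y-x|\le r}v_j(s,y)\Big)-L(s-t)\qquad\text{for all }j,\ |x|\le R,\ t\le s\le T.
\end{equation}
It is enough to prove this with $w\in\scS_j$ in place of $v_j$. Let $c\le R$ be the bracket, and put $\varphi(t',y):=c-L_1|y-x|^2-L(s-t')$ on $[0,s]\times\{|y-x|\le r\}$. We have $w\ge\varphi$ at $t'=s$. By \eqref{eq:lower}, the same holds on $|y-x|=r$ if $L_1=L_1(R,r)$ is large. At a negative minimum of $w-\varphi$ we would have $-C_2\Lambda\le w\le R$. The supersolution inequality, with $\bar f^{m,j}\ge-|f_0|-K|y|-K|z|$, would then give $L\le C(R,r)$. A larger $L$ proves \eqref{eq:short}.

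Take points $(t_j,x_j)\to(t,x)$ that realize $\underline V(t,x)$ along a subsequence, and let $s_j$ be the first multiple of $2^{-j}T$ with $s_j\ge t_j$. For each $b$ and $y$,
\[
v_j(s_j,y)\ge v_j(s_j,\Gamma(s_j,y,b))-\ell(s_j,y,b).
\]
Insert this in \eqref{eq:short}, and let $j\to\infty$, then $r\to0$ and $R\to\infty$. We obtain $\underline V\ge\mcM\underline V$. For $t=T$, the choice $s_j=T$ and the bound $v_j(T,\cdot)\ge\psi\wedge j$ give $\underline V(T,\cdot)\ge\psi$ in the same way.

Proposition~\ref{prop:comp} now gives $\underline V=V$. This proves a), and shows that $v_j\to V$ pointwise.

b) The bounds $V_\pm\le V$ came from sampled strategies and \eqref{eq:fixed}, and they are unaffected. For the lower bounds, choose $j$ with $v_j(t,x)\ge V(t,x)-\eps$ and apply Lemma~\ref{lem:finite} to $v_j$ and the cost $\ell_j$. This gives a strategy that guarantees $V(t,x)-2\eps$ with a bounded number of impulses, all made at finitely many deterministic times. Hence $V_+\ge V$.

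This strategy also has a fixed point with any $\alpha^S$ that is non-anticipative on deterministic intervals. Indeed, the impulses before a grid time determine the control a.e.\ up to that time, and the control determines the impulses at that time. Hence $V_-\ge V$.
\end{proof}

\begin{rem}\label{rem:recover}
Theorem~\ref{thm:unique} contains the main theorem of \cite{P21}. We read its hypotheses as including joint continuity of $f$: only measurability in time is stated there, but continuity is used in the proof of the viscosity property. Under \eqref{eq:confine}, Remark~\ref{rem:cases}.b applies with every large $r$. So Assumptions~\ref{ass:main} and~\ref{ass:two} hold, and the classes $\Pi_\Phi$ exhaust $\Pi_{pg}$. Part b) covers the controls and strategies used in \cite{P21}. The terminal assumption made there gives $V(T,\cdot)=\psi$. It also ensures that a supersolution in the sense of \cite{P21} becomes one in our sense when its terminal values are lowered to $\psi$.
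\end{rem}

\section{Counterexamples}\label{sec:ex}

The first example adapts the classical doubling strategy. It shows that Theorem~\ref{thm:value} covers games in which truncation and comparison both fail.

\begin{ex}\label{ex:doubling}
Let $T=1$, let $A$ be a single point, and put
\[
dX^1=X^2\,dW,\quad dX^2=0,\quad U=[0,2],\quad\Gamma(t,x,b)=(x_1,bx_2),\quad\ell=1,\quad f=0,\quad\psi(x)=-|x_1|.
\]
Assumption~\ref{ass:main} holds with $\Phi\equiv1$. So do Assumption~\ref{ass:two}.ii and all assumptions of \cite{P21} except \eqref{eq:confine}. For $u\in\mcU^k_t$ the process $X^1$ is a martingale, so $V^k_\pm=\psi$ for all $k$ by Jensen's inequality. The concave function $\psi$ is also a supersolution of \eqref{eq:qvi}.

Start at time $0$ from $x=(7,7)$. At each time $1-2^{-j}$, $j\ge1$, double $X^2$ if $X^1$ has not yet hit zero. When $X^1$ hits zero, set $X^2=0$. Before the hit, $X^1$ is a Brownian motion run on a deterministic clock, which shows at least $49\cdot2^{j-2}$ at time $1-2^{-j}$. By the reflection principle, the $j$th doubling takes place with probability at most $2^{1-j/2}$. Hence $X^1_T=0$ a.s., $N$ has moments of all orders, and
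\[
\E[N]\le1+\sum_{j\ge1}2^{1-j/2}=3+2\sqrt2<6.
\]
Therefore $V(0,x)>-6>-7=\psi(x)=\lim_kV^k_\pm(0,x)$. The truncated values have the wrong limit. Moreover, the subsolution $V$ exceeds the supersolution $\psi$ at this point, although both have linear growth and they agree at time $T$.
\end{ex}

The second example is built on a standard chattering system. It shows that the direction of semicontinuity and the bound $\gamma<1$ are both needed in Theorem~\ref{thm:value}.

\begin{ex}\label{ex:novalue}
Let $T=1$, $n=4$, $A=\{-1,1\}$, $\sigma=0$ and $f=0$, and let $U$ be a single point. Put
\[
a(x,\alpha)=(\alpha,|x_1|,0,0),\qquad\Gamma(x)=x+\big(0,0,1\wedge(|x_1|-x_2)^+,1\big),\qquad\ell(t)=1+4(t-\tfrac12)^+.
\]
We consider two terminal rewards.
\begin{enumerate}[a)]
\item $\psi(x)=2\cdot\ett_{\{x_3>0\}}$. Assumption~\ref{ass:main} holds with $\Phi\equiv1$, except that $\psi$ is l.s.c.\ rather than u.s.c.
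\item $\psi(x)=x_4+(x_3^+\wedge1)$. Assumption~\ref{ass:main} holds with $\Phi=(1+|x|^2)^{1/2}$, except that $\gamma=1$. All assumptions of \cite{P21} other than \eqref{eq:confine} hold as well.
\end{enumerate}
We claim that $V_-(0,0)=1$ and $V_+(0,0)=0$ in both cases. Starting from the origin we have $\psi(X_T)-\Xi_T\le\ett_{\{X^3_T>0\}}$, and hence
\begin{equation}\label{eq:exbound}
J(0,0;u,\alpha)\le\Prob(X^3_T>0).
\end{equation}

Every path satisfies $|X^1_s|>X^2_s$ at some time $s\le\frac12$. Otherwise $|X^1_s|\le\int_0^s|X^1_r|\,dr$ on $[0,\frac12]$, and Gronwall's lemma forces $X^1=0$ there, which contradicts $|\alpha|=1$. Given $\alpha^S$, let $\theta_k$ be the first time at which $|X^1|-X^2\ge1/k$ under $\alpha^S(\emptyset)$. On $\{\theta_k\le\frac12\}$, intervene at $\theta_k$, once in case a) and $k$ times in case b). The control before $\theta_k$ is unchanged, so the payoff is $\Prob(\theta_k\le\frac12)$, which tends to $1$. With \eqref{eq:exbound}, this gives $V_-(0,0)=1$.

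Now fix $u^S$. Let $\bar\alpha$ equal $1$ on the first half and $-1$ on the second half of each interval $[2^{-j-1},2^{-j}]$. At time $2^{-j}$ we then have $X^1=0$ and $X^2>0$. Let $\alpha^j$ follow $\bar\alpha$ up to $2^{-j}$, and afterwards alternate so quickly that $|X^1|\le X^2$ on $[2^{-j},1]$. Under $\alpha^j$, only impulses in $(0,2^{-j}]$ can change $X^3$. By \eqref{eq:exbound} and non-anticipativity,
\[
J(0,0;u^S(\alpha^j),\alpha^j)\le\Prob\big(u^S(\bar\alpha)\text{ has an impulse in }(0,2^{-j}]\big).
\]
The right-hand side tends to zero because $N<\infty$ a.s. Never intervening yields $0$, so $V_+(0,0)=0$.
\end{ex}

\end{document}
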